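# Inverting the kernel-based ANOVA decomposition – Application to monotone and additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity indices built on the maximum mean discrepancy (MMD) are meant to reflect the whole output distribution. Yet, whatever the kernel, they involve only second moments of the conditional distributions of the output. We ask when nothing is lost, that is, when the MMD-based indices for all kernels determine these conditional distributions, and hence indices such as Borgonovo's or the mutual information. For a smooth model on a box which is monotone in the remaining inputs, we prove that this happens exactly when distinct conditional distributions have non-nested ranges. In particular it happens for every input of a smooth model whose partial derivatives do not vanish. The inversion is then explicit and Hölder stable, and with two independent inputs it recovers the model itself. We also treat inputs that enter additively, for scalar or functional outputs. In all these results uniqueness holds among all models, with no assumption on the competing one. Counterexamples mark the limits in regularity, tail behavior and dimension.

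## 1 Introduction

Moment-independent sensitivity analysis measures the influence of an input by comparing the output distribution with its conditional versions. Many comparisons are in use, such as the total variation distance (Borgonovo, 2007) and quantile contrasts (Fort et al., 2016). Da Veiga (2021) showed that the squared MMD has a particular advantage: its indices satisfy an ANOVA decomposition and can be estimated by pick-freeze. Kernel indices have since been developed in several directions (Barr and Rabitz, 2022; Il Idrissi et al., 2023; Bect and Zhu, 2026).

Both properties hold because the squared MMD is quadratic in the conditional distribution. This suggests that they have a price. Even a characteristic kernel sees only the law of two runs sharing an input, and two moments rarely determine a distribution. So if the analyst may use every kernel, what do the indices reveal about the model? To our knowledge this inverse problem has not been considered.

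In statistical terms, the problem is to identify a mixture from two conditionally independent observations. Kotlarski's lemma and its extensions do so among additive models (Kotlarski, 1967; Evdokimov and White, 2012; Gaillac and Gautier, 2021), but do not exclude a non-additive explanation of the same law. The standard results without additivity use three observations (Hu and Schennach, 2008; Allman et al., 2009). The closest work is that of Vandermeulen and Scott (2019), who prove that a finite mixture is determined by two observations when its components are jointly irreducible. This means that every probability measure in their span is a convex combination of them. The mixtures of sensitivity analysis are continuous, and this condition already fails for the sum of two uniform inputs, since $\mathcal U(0,1)+\mathcal U(1,2)-\mathcal U(\frac12,\frac32)\ge0$.

In this paper we show that two observations nevertheless suffice for large classes of models. Our main result is a necessary and sufficient condition for smooth models which are monotone in the inputs that are not frozen. No separability is assumed, and the inputs may be dependent. We also show that, under tail conditions, a non-additive model cannot imitate an additive one. The positive results require nothing of the competing model.

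Section 2 states the problem and Section 3 contains the uniqueness results. Stability and estimation are the subject of Section 4, and Section 5 treats standard test cases. All proofs are in Appendix A.

## 2 Kernel-based sensitivity analysis

### 2.1 Indices and conditional distributions

Let $Y=\eta(X_1,\dots,X_d)$ take values in a Polish space $\mathcal Y$, and write $Pf=\int f\,dP$. For $A\subseteq\{1,\dots,d\}$, let $P_x$ be the law of $Y$ given $X_A=x$, and let $\Pi_A$ be the law of the random measure $P_{X_A}$. Every index of the form $\mathbb E\,D(P_Y,P_{X_A})$, for any dissimilarity $D$, is a function of $\Pi_A$.

The *pick-freeze law* is $K_A=\mathbb E[P_{X_A}\otimes P_{X_A}]$. The unnormalized MMD-based index with kernel $k$ is (Da Veiga, 2021)
$$\mathcal S_A^k=\mathbb E\,\mathrm{MMD}^2(P_Y,P_{X_A})=\int k\,d(K_A-P_Y\otimes P_Y),$$
and the terms of the kernel-based ANOVA are alternating sums of these quantities. For the kernel $f\otimes f$ we put
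$$B_A(f)=\mathcal S_A^{f\otimes f}+(P_Yf)^2=\mathbb E(P_{X_A}f)^2 .$$
By polarization, knowing $P_Y$ and $\mathcal S_A^k$ for all bounded continuous kernels is the same as knowing $K_A$. Characteristic kernels are enough, since $k+f\otimes f$ is characteristic whenever $k$ is.

### 2.2 Completeness

**Definition 1 (Completeness).** A *competitor* for $X_A$ is a random probability measure $Q$ on $\mathcal Y$ with $\mathbb E[Q\otimes Q]=K_A$. The MMD-based indices are *complete for $X_A$* if every competitor has law $\Pi_A$.

The competitors are exactly the conditional distributions of models with the same output law and the same indices. Indeed, one can take $Q$ as a first input and use a second input to sample from $Q$. Completeness therefore means that the MMD-based indices of $X_A$ determine every index that is a function of $\Pi_A$. For finite mixtures this is the notion that Vandermeulen and Scott (2019) call 2-determinedness.

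**Remark 1.** Any representation $K_A=\int q\otimes q\,\lambda(dq)$, with $\lambda$ and the measures $q$ nonnegative, gives a competitor: draw $q$ from $q(\mathcal Y)^2\lambda(dq)$ and normalize it.

## 3 When are the MMD-based indices complete?

### 3.1 An obstruction

We say that $P'$ *dominates* $P$ if $P\le CP'$ for some finite $C$.

**Proposition 1.** *If the indices are complete for $X_A$, there is a Borel set of full $\Pi_A$-measure in which no element dominates another.*

The proof is given in Appendix A.1. For a binary output, for instance, completeness requires $Y$ to be independent of $X_A$ or a function of it. We now show that domination is the only obstruction in two important settings.

### 3.2 Monotone models

For a compactly supported law $P$ on $\mathbb R$, let $m(P)$ and $M(P)$ be the smallest and largest points of its support. We call $[m(P),M(P)]$ its *range*, and write $m(x)=m(P_x)$ and $M(x)=M(P_x)$. We say that $\Pi_A$ is *non-nested* if, in some Borel set of full $\Pi_A$-measure, no element has its range contained in the range of a different element.

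**Assumption 1.** The set $A$ is nonempty and $r=d-|A|\ge1$. The inputs have a positive $C^r$ density on $[0,1]^d$. The model $\eta$ is real-valued and $C^{r+1}$ on $[0,1]^d$, and $\partial_j\eta$ has no zero for $j\notin A$.

Apart from smoothness, the dependence on $X_A$ is arbitrary.

**Theorem 1 (Completeness criterion).** *Under Assumption 1, the MMD-based indices are complete for $X_A$ if and only if $\Pi_A$ is non-nested. In that case, for every real $t$ and bounded Borel $f$,*
$$\mathbb E\big[(P_{X_A}f)^2\,1\{m(X_A)\ge t\}\big]=\inf\big\{B_A(f+h):\ h\text{ bounded Borel},\ h=0\text{ on }[t,\infty)\big\}.\tag{1}$$

The proof is given in Appendix A.2. Equation (1) is an inversion formula. If $\Psi_t(f)$ denotes its right-hand side, then
$$\mathbb E\big[f(Y)1\{m(X_A)\ge t\}\big]=\tfrac14\big(\Psi_t(f+1)-\Psi_t(f-1)\big),$$
which gives the joint law of $Y$ and the sufficient statistic $m(X_A)$.

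The infimum in (1) is a shorted quadratic form (Anderson and Trapp, 1975). Recovering a triangular factor from a covariance is the idea behind canonical representations of Gaussian processes (Hida, 1960). That idea alone would give uniqueness only among canonical factors. We reach arbitrary competitors by shorting from both ends and using positivity.

**Corollary 1.** *Let $d\ge2$, let the inputs have a positive $C^{d-1}$ density on $[0,1]^d$, and let $\eta$ be $C^d$ with no zero of any first partial derivative. Then the indices are complete for every input $X_l$.*

Indeed, $m$ and $M$ are then strictly monotone in the same direction. In contrast, under Assumption 1 completeness fails for an input with $m'M'<0$ somewhere. It also fails for a group of inputs whose gradients $\nabla m$ and $\nabla M$ are linearly independent somewhere. Thus the indices fully describe an input that shifts the range of the output, but not one that widens it on both sides.

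For two inputs, the $C^2$ assumption cannot be lowered on the Hölder scale.

**Proposition 2.** *There are two models with independent uniform inputs on $[0,1]^2$ that have the same $K_1$ and different $\Pi_1$. Both have positive partial derivatives and are $C^{1,\gamma}$ for every $\gamma<1$.*

The construction is in Appendix A.3.

### 3.3 Inputs without interactions

When $X_A$ enters additively, neither smoothness nor monotonicity is needed, and the output may be a curve or a field. We call a real variable $Z$ sub-Gaussian if $\mathbb Ee^{sZ}\le Ce^{Cs^2}$ for some $C$ and all real $s$.

**Theorem 2 (Additive inputs).** *Let $Y=W+U$, where $W$ is a function of $X_A$ and $U$ is independent of $X_A$.*

*(a) Let $W$ and $U$ be integrable, with values in a separable Hilbert space. Suppose that, for every $\theta$, $\langle\theta,W\rangle$ is sub-Gaussian and $\mathbb Ee^{\langle\theta,U\rangle}<\infty$. Then the indices are complete for $X_A$.*

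*(b) Let $Y$ be real and $W$ nonconstant. If $U$ has a log-concave density and $\mathbb Ee^{\lambda U}=\infty$ for some real $\lambda$, then the indices are not complete for $X_A$.*

For nonconstant sub-Gaussian $W$ and log-concave $U$, completeness is therefore equivalent to $U$ having all exponential moments. The proof, in Appendix A.4, adapts the entire-function arguments of Jaming et al. (2009) on extremal positive positive definite functions. The case of Gaussian $U$ already follows from their Proposition 4.1 and Cramér's theorem. Here no extremality is required of the noise, and its Laplace transform may have arbitrary zeros.

The Gaussian exponent in the condition on $W$ is optimal, as shown in Appendix A.5.

**Proposition 3.** *For each $\alpha\in(1,2)$ there is an additive model whose indices are not complete, although $\mathbb P(|W|>t)\le Ce^{-ct^\alpha}$ and $U$ is log-concave with all exponential moments.*

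### 3.4 Recovering the model

The indices are unchanged when each input is relabeled separately. This can be the only ambiguity.

**Theorem 3 (Reconstruction).** *In the setting of Corollary 1, let the inputs be independent. Suppose that $d=2$, or that $\eta(x)=\Gamma(\sum_lg_l(x_l))$ with continuous $g_l$ and a continuous strictly increasing $\Gamma$. Let $\tilde Y=\tilde\eta(\tilde X_1,\dots,\tilde X_d)$ be any measurable model with independent inputs, the same output law, and the same first-order MMD-based indices for all kernels. Then there are maps $\tau_l$ such that $\tau_l(\tilde X_l)$ has the law of $X_l$ and*
$$\tilde Y=\eta\big(\tau_1(\tilde X_1),\dots,\tau_d(\tilde X_d)\big)\quad\text{a.s.}$$

With three or more inputs, monotonicity is no longer enough, even if indices of all orders are used.

**Proposition 4.** *For $d\ge3$ and independent uniform inputs, there is a continuum of $C^\infty$ models with positive partial derivatives that share $\Pi_A$ for every $A$. No two of them are related by relabeling and permuting the inputs.*

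These results are proved in Appendices A.6 and A.7.

## 4 Estimation

For monotone models the inversion tolerates errors in the indices. Let $\mathcal Y$ be a compact interval containing the values of $\eta$, and put $\|f\|=\|f\|_\infty+\mathrm{Lip}(f)$. For two laws of random measures, let $\mathbb W$ be the infimum of $\mathbb E\,W_1(P,Q)$ over their couplings, where $W_1$ is the Wasserstein distance.

**Theorem 4 (Stability).** *In the setting of Corollary 1, let $\eta$ and the input density be $C^\infty$. There is a constant $C$, depending only on them and on $\mathcal Y$, such that every random probability measure $Q$ on $\mathcal Y$ satisfies*
$$\mathbb W\big(\mathrm{law}(Q),\Pi_l\big)\le C\varepsilon^{1/(2d+6)},\qquad\varepsilon=\sup_{\|f\|\le1}\big|\mathbb E(Qf)^2-B_l(f)\big|.$$

The proof is given in Appendix A.8. Now take $n$ independent pairs $(Y_i,Y_i')$ from $K_l$ and put $\hat B(f)=n^{-1}\sum_if(Y_i)f(Y_i')$. Let $\hat\Pi$ minimize, up to $1/n$, the criterion
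$$\sup_{\|f\|\le1}\Big|\int(Qf)^2\,\Pi(dQ)-\hat B(f)\Big|.$$
The functions $f\otimes f$ lie in a fixed ball of $H^1(\mathcal Y)\otimes H^1(\mathcal Y)$, which has a bounded reproducing kernel. Hence $\mathbb E\sup_{\|f\|\le1}|\hat B(f)-B_l(f)|\le Cn^{-1/2}$. Theorem 4 and Jensen's inequality give
$$\mathbb E\,\mathbb W(\hat\Pi,\Pi_l)\le Cn^{-1/(4d+12)}.$$
The conditional distributions can thus be learned at a polynomial rate from pick-freeze outputs alone, without any input value. We do not claim that the exponent is optimal.

## 5 Test cases

### 5.1 Linear models

Let $Y=\sum_l\beta_lX_l$, with nonzero coefficients and independent inputs having log-concave densities. If each input is uniform or Gaussian, Theorem 2(a) gives completeness for every group. If one input is instead exponential, Laplace or logistic, Theorem 2(b) shows that completeness fails for every other input.

### 5.2 The Ishigami function

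Da Veiga (2021) uses the model
$$Y=\sin X_1+7\sin^2X_2+X_3^4\sin X_1$$
with independent inputs uniform on $[-\pi,\pi]$. It is not monotone in any input, but our arguments still settle it (Appendix A.9).

**Proposition 5.** *The MMD-based indices of this model are complete for $X_1$ and for $X_2$, and not for $X_3$.*

Da Veiga observed that MMD-based indices detect a main effect of $X_3$ which the Sobol' index misses. It is also the only one of the three main effects that no collection of kernels determines.

## 6 Conclusion

MMD-based indices use only pairs of runs. Taken over all kernels, they nevertheless determine the conditional distributions given each input of a smooth model with nonvanishing partial derivatives, and given any additive input under suitable tail conditions. Under Assumption 1, information is lost exactly when conditional ranges are nested.

We have no general criterion for models that are not monotone in the remaining inputs. The minimal smoothness for $d\ge3$ and the optimal stability exponent are also open.

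## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 1

We use a consequence of Kellerer's duality theorem (Kellerer, 1984; Beiglböck et al., 2009, Proposition 2.1). If $\Pi$ is a probability measure on a Polish space $E$, then a Borel subset of $E^2$ that is null for every coupling of $\Pi$ with itself is contained in $(N\times E)\cup(E\times N)$ for some $\Pi$-null set $N$.

The pairs $P\ne P'$ with $P'$ dominating $P$ form a countable union of Borel sets
$$D=\{(P,P'):P\le CP',\ P'f>Pf\},$$
with $C$ an integer and $f$ bounded and continuous. If the conclusion fails, some coupling $\gamma$ of $\Pi_A$ with itself charges one such $D$. Put
$$R_s=\tfrac12(P+P')+\tfrac s2(P'-P),\qquad\text{so that}\qquad\Pi_A=\int\tfrac12(\delta_{R_{-1}}+\delta_{R_1})\,d\gamma .$$
On $D$, the measure $R_s$ is a probability measure for $-1\le s\le b:=1+2/C$.

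On $D$, replace the symmetric sign $s=\pm1$ by a variable equal to $b$ with probability $1/(1+b^2)$ and to $-1/b$ otherwise. Its first three moments are $0$, $1$ and $b-1/b>0$. The resulting random measure $Q$ is a competitor, and
$$\mathbb E(Qf)^3-\mathbb E(P_{X_A}f)^3=\frac{b-1/b}8\int_D(P'f-Pf)^3\,d\gamma>0 .$$
So $Q$ does not have law $\Pi_A$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $P$ be a random probability measure on a compact interval, with law $\Pi$. Assume that:*

1. *$\Pi$ is non-nested;*
2. *the support of the law of $m(P)$ is an interval;*
3. *for all $g\in L^2(\Pi)$ and real $t$, if the signed measure $\mathbb E[g(P)P]$ vanishes on $(-\infty,t)$ then $g=0$ a.s. on $\{m<t\}$, and if it vanishes on $(t,\infty)$ then $g=0$ a.s. on $\{M>t\}$.*

*Then (1) holds, and every $Q$ with $\mathbb E[Q\otimes Q]=\mathbb E[P\otimes P]$ has law $\Pi$.*

*Proof.* Let $h$ range over the bounded Borel functions that vanish on $[t,\infty)$. The functions $P\mapsto Ph$ vanish on $\{m\ge t\}$. By condition 3 they are dense among the elements of $L^2(\Pi)$ with this property. This proves (1).

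We also have $Qh=0$ on $\{m(Q)\ge t\}$, so $\mathbb E(Q(f+h))^2\ge\mathbb E[(Qf)^2;m(Q)\ge t]$. Taking the infimum over $h$, and arguing in the same way at the upper end, we obtain for all $t,s$
$$\mathbb E[(Qf)^2;m(Q)\ge t]\le\mathbb E[(Pf)^2;m(P)\ge t],\tag{2}$$
$$\mathbb E[(Qf)^2;M(Q)\le s]\le\mathbb E[(Pf)^2;M(P)\le s].\tag{3}$$

Let $[t_0,t_1]$ be the interval in condition 2. Let $\Omega\subseteq\{t_0\le m\le t_1\}$ be a Borel set of full measure as in condition 1. On $\Omega$, both $m$ and $M$ are injective, and they induce the same order.

Take $t\in(t_0,t_1)$ that is not an atom of $m(P)$, and let $s$ be the supremum of $M$ on $\Omega\cap\{m<t\}$. If $P_0\in\Omega$ has $m(P_0)>t$, condition 2 gives $P_1\in\Omega$ with $t<m(P_1)<m(P_0)$. Then $M(P_0)>M(P_1)\ge s$. So almost surely exactly one of the events $\{m(P)\ge t\}$ and $\{M(P)\le s\}$ occurs. In particular,
$$\mathbb E\big[Q(-\infty,t)\,Q(s,\infty)\big]=\mathbb E\big[P(-\infty,t)\,P(s,\infty)\big]=0 .$$
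Since $Q\ge0$, almost surely at least one of $\{m(Q)\ge t\}$ and $\{M(Q)\le s\}$ occurs.

The left sides of (2) and (3) therefore sum to at least $\mathbb E(Qf)^2$. The right sides sum to $\mathbb E(Pf)^2$, which is the same number. Hence (2) is an equality. It is also an equality for $t\le t_0$, because $\mathbb EQ=\mathbb EP$ gives $m(Q)\ge t_0$, and for $t>t_1$, where its right side is zero.

Equality thus holds for all but countably many $t$. Consequently, for all bounded Borel $\varphi$ and $f$,
$$\mathbb E\big[(Qf)^2\varphi(m(Q))\big]=\mathbb E\big[(Pf)^2\varphi(m(P))\big].\tag{4}$$
Taking $f=1$ shows that $m(Q)$ and $m(P)$ have the same law. Polarizing with the constant $1$ shows that (4) also holds without the squares.

Since $m$ is Borel and injective on $\Omega$, we can write $P=R_{m(P)}$ with $R$ Borel. Expanding the square and using these three identities gives
$$\mathbb E(Qf-R_{m(Q)}f)^2=\mathbb E(Pf-R_{m(P)}f)^2=0 .$$
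Letting $f$ run through a countable separating family, we get $Q=R_{m(Q)}$ a.s. This measure has law $\Pi$. ∎

Under Assumption 1, write $u\in[0,1]^r$ for the inputs outside $A$ and $\rho(x,u)$ for their conditional density. After reflecting coordinates, $\partial_{u_j}\eta\ge c_0>0$ for all $j$. Hence
$$m(x)=\eta(x,0),\qquad M(x)=\eta(x,1,\dots,1),\qquad\eta(x,u)\ge m(x)+c_0|u|_1.\tag{5}$$
Below, $F$ runs over all faces of $[0,1]^r$, including the cube itself and its vertices. Each face carries its Lebesgue measure, which is a unit mass for a vertex.

**Lemma 2.** *Let $k\le r$ and let $w(x,u)$ be $C^k$. There are continuous functions $a$ and $a_F$ such that, for all smooth $h$,*
$$\int h^{(k)}(\eta)\,w\,du=a(x)\,h(m(x))+\sum_{F\ne\{0\}}\int_Fh(\eta)\,a_F .$$
*If $k<r$ then $a=0$. If $k=r$ then $a=(-1)^rw/\prod_j\partial_{u_j}\eta$, evaluated at $u=0$. The coefficients are $C^\infty$ when $\eta$ and $w$ are.*

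*Proof.* Let $u_j$ be a free coordinate of a face $F$, and put $v=w/\partial_{u_j}\eta$. Integration by parts gives
$$\int_Fh^{(k)}(\eta)w=\int_{F\cap\{u_j=1\}}h^{(k-1)}(\eta)v-\int_{F\cap\{u_j=0\}}h^{(k-1)}(\eta)v-\int_Fh^{(k-1)}(\eta)\,\partial_{u_j}v .$$
Each step lowers the order by one and the dimension by at most one, so it can be repeated until the order is zero. The vertex $0$ is reached only by taking the second term $r$ times. ∎

*Sufficiency.* Let $\Pi_A$ be non-nested. Condition 2 of Lemma 1 holds because $m$ is continuous and $X_A$ has a positive density on a cube. By symmetry it remains to check the first half of condition 3.

Suppose that $\mathbb E[gP_{X_A}]$ vanishes on $(-\infty,t)$. We may replace $g$ by $g1\{m<t\}$. Let $a$ be the coefficient of Lemma 2 for $k=r$ and $w=\rho$. It has constant sign and $|a|\ge c$. Define the signed measure
$$\gamma(S)=\mathbb E\big[g\,a(X_A);\,m(X_A)\in S\big].$$
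Since $\Pi_A$ is non-nested, $g$ is a function of $m(X_A)$. Hence $|\gamma|(S)\ge c\,\mathbb E[|g|;m(X_A)\in S]$.

Assume that $\gamma\ne0$, and let $t_*<t$ be the smallest point of its support. Then $g=0$ a.s. on $\{m<t_*\}$. Take $0<\delta<\min(c_0,t-t_*)$, put $S=(-\infty,t_*+\delta)$, and let $h\in C_c^\infty(S)$ satisfy $|h|\le1$.

If $m(x)\ge t_*$, then by (5) the function $h(\eta(x,u))$ vanishes unless $m(x)\in S$ and $|u|_1<\delta/c_0$. Each integral over a face $F\ne\{0\}$ is therefore at most $C\delta\,1\{m(x)\in S\}$ in absolute value. Since $\mathbb E[g\,P_{X_A}h^{(r)}]=0$, Lemma 2 gives
$$\Big|\int h\,d\gamma\Big|\le C\delta\,|\gamma|(S).$$
Taking the supremum over $h$ yields $0<|\gamma|(S)\le C\delta|\gamma|(S)$, which is false for small $\delta$. So $\gamma=0$ and $g=0$, and Lemma 1 applies.

*Necessity.* Fix $x$ and change variables from $u_r$ to $y=\eta(x,u)$. The density of $P_x$ at $y$ is then comparable to the volume of
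$$D_y=\{u'\in[0,1]^{r-1}:\eta(x,u',0)<y<\eta(x,u',1)\}.$$
For $0<y-m(x)<c_0$, this set lies between the simplices $\{|u'|_1<(y-m(x))/C\}$ and $\{|u'|_1<(y-m(x))/c_0\}$. The symmetric statement holds near $M(x)$. On $(m(x),M(x))$ the set $D_y$ is nonempty and relatively open, so its volume is positive. The volume is also lower semicontinuous in $y$, by Fatou's lemma.

The density is therefore comparable to $\min(y-m(x),M(x)-y)^{r-1}$ on the whole range. It follows that $P_{x'}$ dominates $P_x$ whenever the range of $P_{x'}$ contains that of $P_x$. Proposition 1 concludes the proof. ∎

### A.3 Proof of Proposition 2

Choose disjoint closed intervals $J_k\subset(0,1)$, $k\in\mathbb Z$, in increasing order and with lengths $\ell_k=c/(1+k^2)$. Let $\chi_k$ be a fixed smooth bump rescaled to $J_k$. For large $\Lambda$, put
$$\lambda_k=\Lambda2^{|k|},\qquad G_k(x)=\lambda_k^{-5}\chi_k(x)\cos(\lambda_kx),\qquad e_k=G_k''/\|G_k''\|_2^2 .$$
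Then $\|G_k\|_{C^j}\le C\lambda_k^{j-5}$ for $j\le4$, and $\|G_k''\|_2^2\ge c\ell_k\lambda_k^{-6}$. Hence $G_k(y)e_{k\pm1}(x)$ has $C^j$ norm at most $C\lambda_k^{j-2}/\ell_k$ for $j\le2$. By interpolation, the series
$$\Phi(x,y)=\sum_k\big[G_k(y-3)e_{k+1}(x)-G_k(y)e_{k-1}(x)\big]$$
converges in $C^{1,\gamma}$ for every $\gamma<1$. Its $C^1$ norm is $O(1/\Lambda)$, and it vanishes unless $x<y<x+3$.

Let $G=\sum_kG_k$ and $g=G''$, so that $\|g\|_{C^2}=O(1/\Lambda)$. Fix a nonzero $v\in C_c^\infty(1,3)$ and set
$$F_x(y)=\tfrac13\big[(y-x)_+-(y-x-3)_++\Phi(x,y)\big],\qquad F_x^\pm(y)=F_x(y)\pm g(x)v(y).$$
For large $\Lambda$, the $F_x^\pm$ are distribution functions with range $[x,x+3]$. On this range $\partial_yF^\pm\ge\frac14$ and $\partial_xF^\pm\le-\frac14$. By the implicit function theorem, the models $\eta_\pm(x,u)=(F_x^\pm)^{-1}(u)$ have the required regularity and positive derivatives.

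We have $\int g(x)(y-x)_+dx=G(y)$ and $\int ge_k=1$. Hence $\int g(x)F_x(y)\,dx=0$ for all $y$. So $\int F_x^\pm(y)F_x^\pm(y')\,dx$ does not depend on the sign, and the two models have the same $K_1$. Their laws $\Pi_1$ differ, because the range determines $x$ and $F_x^+\ne F_x^-$ whenever $g(x)\ne0$. ∎

### A.4 Proof of Theorem 2

(a) We use the lemma of Hardy (1933). An entire function $H$ with $|H(z)|\le Ce^{a|z|^2}$ on $\mathbb C$ and $|H(s)|\le Ce^{-as^2}$ on $\mathbb R$, where $a>0$, is a multiple of $e^{-az^2}$.

First let $Y$ be real, and let $Q$ be a competitor. Since $\mathbb EQ=P_Y$, the Laplace transform of $Q$ is a.s. entire. Define the random meromorphic function
$$G(z)=\frac{\int e^{zy}Q(dy)}{\mathbb Ee^{zU}} .$$
Away from the zeros of the denominator, the definition of a competitor gives
$$\mathbb E[G(z)G(w)]=\mathbb Ee^{(z+w)W}.\tag{6}$$
With $w=\bar z$ we get $\mathbb E|G(z)|^2\le Ce^{a(\Re z)^2}$ for some $a>0$. So the area integral $N^2=\int_{\mathbb C}|G|^2e^{-(a+1)|z|^2}$ has finite expectation. A pole is not locally square integrable, hence $G$ is a.s. entire. The mean value inequality gives
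$$|G(z)|\le CNe^{(a+1)(|z|+1)^2/2}.\tag{7}$$

For an event $E$, put $\Phi(z)=\mathbb E[1_EG(z)G(-z)]$. This function is entire by (7), and $|\Phi(z)|\le Ce^{a(\Re z)^2}$ by Cauchy–Schwarz. For real $s$ we have $G(s)>0$, so (6) gives $0\le\Phi(s)\le1$.

Hardy's lemma applies to $\Phi(z)e^{-az^2}$ and shows that $\Phi$ is constant. Its value is $\Phi(0)=\mathbb P(E)$. Since $E$ is arbitrary, almost surely $G(s)G(-s)=1$ for all rational $s$, and hence on $\mathbb C$.

Thus $G$ has no zeros. By (7) and Hadamard's factorization, $G(z)=e^{\xi z+\beta z^2}$. The identity $G(z)G(-z)=1$ forces $\beta=0$, and $\xi=G'(0)$ is real. So $Q$ is the law of $U$ translated by $\xi$. By (6) with $w=0$, the variable $\xi$ has the law of $W$.

In a Hilbert space, put $\xi=\int y\,Q(dy)-\mathbb EU$. For each $\theta$, the real case shows that the projection of $Q$ on $\theta$ is a.s. the law of $\langle\theta,U\rangle$ translated by $\langle\theta,\xi\rangle$. It also shows that $\langle\theta,\xi\rangle$ has the law of $\langle\theta,W\rangle$. Comparing characteristic functionals on a countable dense set of $\theta$ gives the result.

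(b) By symmetry take $\lambda>0$, and let $p$ be the density of $U$. The concave function $\log p(u)+\lambda u$ is nondecreasing, since otherwise $\mathbb Ee^{\lambda U}$ would be finite. Hence $p(u-w)\le e^{\lambda w}p(u)$ for $w>0$. Of any two translates of $p$, one therefore dominates the other, and Proposition 1 applies. ∎

### A.5 Proof of Proposition 3

Write $e^{-i\pi\alpha/4}=\kappa-i\omega$, so that $\kappa>0$. Let $\mu$ be the measure of mass $\frac12$ on $(0,\infty)$ with density proportional to $e^{-\kappa x^\alpha}$. Let $W$ have law $\frac12\delta_0+\mu$. Put $g(x)=\cos(\omega x^\alpha)$ and $\hat g(s)=\int g(x)e^{sx}\mu(dx)$.

The function $\hat g$ is bounded on $\mathbb R$. Indeed, it is a multiple of the real part of
$$\int_0^\infty\exp\big(-e^{-i\pi\alpha/4}x^\alpha+sx\big)\,dx .$$
In the first quadrant, $\Re(e^{-i\pi\alpha/4}x^\alpha)\ge\kappa|x|^\alpha$. We may therefore rotate the contour to the imaginary axis, where $|e^{sx}|=1$.

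Let $U$ have density $p=e^{-V}$, with $V$ even and $V'(y)=\log\log(e+y)$ for $y\ge0$. This law is log-concave and has all exponential moments. Put $p_x=p(\cdot-x)$ and $h_x=\int_x^\infty g(w)p_w\,\mu(dw)$. We claim that
$$|h_x|\le Cp_x\quad\text{for all }x\ge0.\tag{8}$$

First take $x=0$. The bound holds for $y\le0$ by unimodality, and for $0\le y\le2$ by compactness. For $y\ge2$, put $s=V'(y)$ and $\Delta=V(y-w)-V(y)+sw\ge0$. Treating $w\le y/2$ and $w>y/2$ separately gives $\min(1,\Delta)\le2w^2/y$. Hence
$$\Big|\frac{h_0(y)}{p(y)}-\hat g(s)\Big|\le\frac2y\int w^2e^{sw}\mu(dw)\le\frac Cy\exp\big(Cs^{\alpha/(\alpha-1)}\big),$$
which is bounded in $y$.

Now take $x>0$. If $y\le x$, then $p_w(y)\le p_x(y)$ for $w\ge x$. If $y>x$, then $p_w(y)\le p_x(y)$ for $0\le w\le x$, and we use $h_x=h_0-\int_0^xg\,p_w\,d\mu$. This proves (8).

Set $\beta(x)=(\varepsilon^{-1}-\int_0^xg^2d\mu)^{-1}$. By (8), for small $\varepsilon$ the functions
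$$q_x=p_x-\beta(x)g(x)h_x,\qquad q^\pm=p\pm\sqrt{2\varepsilon}\,h_0$$
are positive. Since $d\beta=\beta^2g^2d\mu$ and $dh_x=-g\,p_x\,d\mu$,
$$\int(q_x\otimes q_x-p_x\otimes p_x)\,d\mu=\int d(\beta\,h_x\otimes h_x)=-\varepsilon\,h_0\otimes h_0 .$$
Therefore
$$K_A=\tfrac14q^+\otimes q^++\tfrac14q^-\otimes q^-+\int q_x\otimes q_x\,d\mu,$$
and Remark 1 gives a competitor.

The only atom of $\Pi_A$ is $p$. If the competitor had law $\Pi_A$, then $q^+$, and hence $h_0$, would be a multiple of $p$. Taking Laplace transforms, $g\mu$ would be a multiple of $\delta_0$, which is false. ∎

### A.6 Proof of Theorem 3

For each $l$, the map $x\mapsto P_{Y|X_l=x}$ is continuous and injective. By Corollary 1, the law of $\tilde Y$ given $\tilde X_l$ is the value of this map at a point $\xi_l=\tau_l(\tilde X_l)$ with the law of $X_l$. By independence, $\xi=(\xi_1,\dots,\xi_d)$ has the law of $X$. Hence $(\xi_l,\tilde Y)$ and $(\xi_l,\eta(\xi))$ have the same law for every $l$.

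We conclude with the classical argument for sets determined by their marginals (Lorentz, 1949; Fishburn et al., 1990). Fix $y$ in the range of $\eta$. There is a bounded function $s(x)=\sum_ls_l(x_l)$ that is positive a.e. on $\{\eta\le y\}$ and negative a.e. elsewhere:

- If $d=2$, reflect so that $\partial_2\eta>0$, and take $s(x)=\mathrm{Leb}\{u:\eta(x_1,u)\le y\}-x_2$.
- In the other case, take $s(x)=\Gamma^{-1}(y)-\sum_lg_l(x_l)$.

Each $s_l$ depends on one coordinate only, so
$$0=\mathbb E\Big[s(\xi)\big(1\{\eta(\xi)\le y\}-1\{\tilde Y\le y\}\big)\Big]=\mathbb E\Big[|s(\xi)|\,\big|1\{\eta(\xi)\le y\}-1\{\tilde Y\le y\}\big|\Big].$$
The two indicators thus agree a.s. Letting $y$ run through a countable dense set gives $\tilde Y=\eta(\xi)$. ∎

### A.7 Proof of Proposition 4

Let $\chi_j$, $j\ge1$, be smooth bumps supported in disjoint intervals $J_j\subset(0,1)$. For $\sigma\in\{\pm1\}^{\mathbb N}$, put
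$$\eta_\sigma(x)=\sum_lx_l+\prod_{l<l'}(x_l-x_{l'})\sum_j\sigma_j\varepsilon_j\prod_l\chi_j(x_l).$$
Choose $\varepsilon_j>0$ so small that all these models are $C^\infty$ with positive partial derivatives.

Let $A$ be nonempty. If $x_A\in J_j^A$, only the $j$th term of the series survives on the fiber above $x_A$. If $x_A$ lies in none of these cubes, no term survives. Exchanging two coordinates changes the sign of each term.

If at least two inputs lie outside $A$, exchanging them shows that $P_{x_A}$ does not depend on $\sigma$. Otherwise $|A|\ge2$. Exchanging two coordinates of $x_A\in J_j^A$ then preserves Lebesgue measure and swaps the conditional laws for $\sigma_j=\pm1$. In both cases $\Pi_A$ does not depend on $\sigma$, and hence neither does $P_Y$.

Suppose that $\eta_{\sigma'}(X)=\eta_\sigma(\tau_1(X_1),\dots,\tau_d(X_d))$ with measure-preserving $\tau_l$. The conditional law given one input does not depend on $\sigma$ and determines that input. So each $\tau_l$ is the identity a.e., and $\sigma'=\sigma$. A permutation of the inputs turns $\eta_\sigma$ into $\eta_{\pm\sigma}$. The models with $\sigma_1=1$ are therefore as required. ∎

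### A.8 Proof of Theorem 4

Take $A=\{l\}$ and $r=d-1$, and reflect coordinates so that all partial derivatives are positive. The case $\varepsilon=0$ is Corollary 1, and $\varepsilon\le1$ always.

*Step 1: solving $P_xh=\phi(x)$.* Let $0<a<1$, and let $\phi\in C^\infty[0,1]$ vanish on $[a,1]$. We find $h$ such that
$$P_xh=\phi(x)\text{ on }[0,1],\qquad h=0\text{ on }[m(a),\infty),\qquad\|h\|\le C\|\phi\|_{C^d},\tag{9}$$
with $C$ independent of $a$.

Differentiate $P_xh=\int h(\eta)\rho\,du$ and apply Lemma 2 to each term. This gives
$$\partial_x^rP_xh=b(x)h(m(x))+\sum_{F\ne\{0\}}\int_Fh(\eta)b_F=:b(x)\,(h+\mathcal Rh)(m(x)).$$
The coefficients are smooth, and $b=(-1)^r\rho\,(\partial_x\eta)^r/\prod_j\partial_{u_j}\eta$, evaluated at $u=0$, has no zero. The identity extends to continuous $h$ by uniform approximation.

Consider the Banach space of $C^1$ functions on $[m(0),\infty)$ that vanish on $[m(a),\infty)$, with norm $\|h\|_\lambda=\sup_ye^{\lambda y}|h'(y)|$. Extending $\mathcal Rh$ by zero beyond $m(1)$, the operator $\mathcal R$ preserves this space. For $\lambda\ge1$ we have $|h(y)|\le\|h\|_\lambda e^{-\lambda y}$, so (5) gives
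$$\|\mathcal Rh\|_\lambda\le C\|h\|_\lambda\sum_{F\ne\{0\}}\int_Fe^{-c_0\lambda|u|_1}\le\tfrac12\|h\|_\lambda$$
for a large fixed $\lambda$.

We can thus solve $h+\mathcal Rh=(\phi^{(r)}/b)\circ m^{-1}$, and we extend $h$ by a constant to the left of $m(0)$. The function $P_xh-\phi(x)$ has zero $r$th derivative and vanishes on $[a,1]$, so it is zero. This proves (9). Symmetrically, if $\phi$ vanishes on $[0,a]$, there is a solution that vanishes on $(-\infty,M(a)]$.

*Step 2: locating $Q$.* Let $N=1+\lceil\varepsilon^{-1/(2d+6)}\rceil$, so that $\sqrt\varepsilon N^d\le CN^{-3}$. Put $x_j=j/N$. Let $\psi_0,\dots,\psi_N$ be a smooth nonnegative partition of unity on $[0,1]$, with $\psi_j$ supported in $\{|x-x_j|\le\frac3{4N}\}$ and $\|\psi_j\|_{C^d}\le CN^d$.

Step 1 gives solutions of $P_xh=\psi_j(x)$ with norms at most $CN^d$:

- for $j<N$, a solution $h_j$ that vanishes above $m(x_j+\frac3{4N})$;
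- for $j>0$, a solution $h_j^+$ that vanishes below $M(x_j-\frac3{4N})$.

Put $h_N=h_N^+$, $w_j=Qh_j$ and $w_j^+=Qh_j^+$. By polarization,
$$\big|\mathbb E[Qf\,Qf']-\mathbb E[P_{X_l}f\,P_{X_l}f']\big|\le2\varepsilon\|f\|\|f'\|.\tag{10}$$
For $j\ge i+2$ and every $x$, we have $P_x|h_i|\cdot P_x|h_j^+|=0$ and $P_x(h_j-h_j^+)=0$. So (10) gives $\mathbb E|w_iw_j^+|\le CN^{-6}$ and $\|w_j-w_j^+\|_2\le CN^{-3}$. It follows that
$$\min(|w_i|,|w_j|)\le|w_iw_j^+|^{1/2}+|w_j-w_j^+|$$
has $L^2$ norm at most $CN^{-3}$.

Let $J$ be the first index maximizing $|w_j|$, and put $T=\sum_{|j-J|\ge2}|w_j|$. Summing the last bound over pairs gives $\|T\|_2\le C/N$. By (10) we also have
$$\mathbb Ew_J^2\le\sum_j\mathbb Ew_j^2\le\sum_j\mathbb E\psi_j(X_l)^2+CN^{-5}\le C .$$

*Step 3: comparing $Q$ with $P_{x_J}$.* Let $\|f\|_\infty\le1$ and $\mathrm{Lip}(f)\le N$. By Lemma 2 with $k=1$, the map $x\mapsto P_xf$ is $C$-Lipschitz, with $C$ independent of $f$. Thus $e=f-\sum_j(P_{x_j}f)h_j$ satisfies $|P_xe|\le C/N$ and $\|e\|\le CN^{d+1}$. By (10),
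$$\Big\|Qf-\sum_j(P_{x_j}f)\,w_j\Big\|_2\le C/N.\tag{11}$$
The choice $f=1$ gives $\|1-\sum_jw_j\|_2\le C/N$. Hence, for Lipschitz $\varphi$ on $[0,1]$,
$$\Big\|\sum_j\varphi(x_j)w_j-\varphi(x_J)\Big\|_2\le\|\varphi\|\Big(\tfrac2N\|w_J\|_2+2\|T\|_2+\Big\|1-\sum_jw_j\Big\|_2\Big)\le\frac{C\|\varphi\|}N.\tag{12}$$

Together, (11) and (12) give $\mathbb E|Qf-P_{x_J}f|\le C/N$. Apply this to the ramp that decreases from $1$ at $y$ to $0$ at $y+1/N$, and integrate over $y\in\mathcal Y$. Since $W_1$ is the $L^1$ distance between distribution functions, we get $\mathbb E\,W_1(Q,P_{x_J})\le C/N$.

Finally, (10) with $f'=1$ gives $|\mathbb Ew_j-\mathbb E\psi_j(X_l)|\le C\varepsilon N^d$. With (12), this yields $|\mathbb E\varphi(x_J)-\mathbb E\varphi(X_l)|\le C\|\varphi\|/N$. By Kantorovich duality, $x_J$ and $X_l$ can be coupled at mean distance at most $C/N$. Since $W_1(P_x,P_{x'})\le C|x-x'|$, the theorem follows. ∎

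### A.9 Proof of Proposition 5

Write $Y=SZ+V$, with $S=\sin X_1$, $V=7\sin^2X_2$ and $Z=1+X_3^4\in[1,b]$, where $b=1+\pi^4$. Completeness for $X_2$ follows from Theorem 2(a).

We use the theorem of Titchmarsh (1926). For nonzero finite signed measures on $\mathbb R$ with supports bounded below, the lowest point of the support is additive under convolution.

*The input $X_1$.* Given $S=s$, the range is $[\min(s,bs),\,7+\max(s,bs)]$. Both endpoints are continuous and strictly increasing in $s$, so conditions 1 and 2 of Lemma 1 hold. The map $(S,Y)\mapsto(-S,7-Y)$ preserves the joint law, so we only check the first half of condition 3.

Let $g(S)$ be square integrable, and let $\mathbb E[g(S)\delta_Y]$ vanish on $(-\infty,t)$. By Titchmarsh's theorem, so does $\mathbb E[g(S)\delta_{SZ}]$. On the negative half-line, the same theorem in the coordinate $-\log|y|$ gives $g=0$ a.s. on $\{bS<\min(t,0)\}$.

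It remains to show, for $t>0$, that $g=0$ a.s. on $\{0<S<t\}$. The signed measure
$$\gamma=\mathbb E\big[g(S)S^{-1/4}\delta_{\log S};\,S>0\big]$$
is finite by Cauchy–Schwarz. Multiplying the density of $\log Z$ by $e^{-v/4}$, we see that $\gamma*k$ vanishes on $(-\infty,\log t)$, where
$$k(v)=(1-e^{-v})^{-3/4}\,1\{0<v<\log b\}.$$
Since $k$ is nonincreasing on $(0,\infty)$, we can write $k=\int1_{(0,\ell)}\,\nu(d\ell)$ with a nonzero positive measure $\nu$.

Let $G=\gamma*\chi$ with $\chi\in C_c^\infty(0,1)$. Then $G$ is smooth and tends to zero at $-\infty$. Differentiating $G*k=0$ gives
$$\int\big[G(v)-G(v-\ell)\big]\,\nu(d\ell)=0\quad\text{for }v\le\log t .$$
If $G$ did not vanish on $(-\infty,\log t]$, the integrand would have a strict constant sign at the leftmost maximizer of $|G|$ there. So $G$ vanishes there for every $\chi$. Hence $\gamma$ vanishes on $(-\infty,\log t)$, and Lemma 1 applies.

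*The input $X_3$.* Convolution with the law of $V$ is injective on compactly supported measures. It therefore suffices to disprove completeness for the output $SZ$. Its conditional laws are the arcsine laws $R_z$ on $[-z,z]$.

Choose compact intervals $J,J'\subset(1,b)$ of equal positive probability for $Z$, with $J$ to the left of $J'$. The measure $\bar R=\mathbb E[R_Z\mid Z\in J]$ has a bounded density, so $\bar R\le CR_{z'}$ for all $z'\in J'$. Draw $z$ and $z'$ independently from the law of $Z$ conditioned on $J$ and on $J'$, and put
$$q_1=(R_z-\bar R)+\cos\theta\,\bar R+\sin\theta\,R_{z'},\qquad q_2=\cos\theta\,R_{z'}-\sin\theta\,\bar R .$$
For small $\theta>0$ we have $q_1\ge R_z$ and $q_2\ge0$. Since $R_z-\bar R$ is centered and independent of $z'$,
$$\mathbb E[q_1\otimes q_1+q_2\otimes q_2]=\mathbb E[R_z\otimes R_z+R_{z'}\otimes R_{z'}].$$
Replacing the components indexed by $J\cup J'$ by $q_1$ and $q_2$ gives a competitor, by Remark 1. The density of $q_1$ is unbounded near $\pm z$, which are interior to its range. So $q_1$ is not a multiple of an arcsine law, and the competitor has a different law. ∎
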